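# The Exact Cost of Compiling Black-Box Preferences in Logic Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Preferences are compiled into logic programs so that a solver need not generate answer sets only to throw them away. We determine how far this aim can be met when the preference is an arbitrary strict partial order on $N$ answer sets, given by a comparison program that the compiler may copy but not inspect. The target is a normal program with static, lexicographically interpreted priorities on its rules. With $b$ copies of the comparison program, the best probability of selecting an optimal answer set that a randomised compiler can guarantee is exactly the probability that a random permutation of $N$ objects has at most $b+1$ cycles. A polynomial-time compiler attains this value up to an exponentially small error. No adaptive black-box procedure that calls an optimising solver for normal programs does better, even if it is charged only for the answer sets that the solver reports as beaten. Thus about $\ln N$ copies are necessary and sufficient, whereas a deterministic black-box compiler needs $N-1$. The lower bound is a dimension argument based on the free Lie algebra.

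## 1 Introduction

A logic program often has many answer sets, and its user often regards some as better than others. One timetable has fewer gaps than another. One diagnosis blames only some of the components that another blames. Such a view is most easily stated as a test that says, for two answer sets, whether the second beats the first. The obvious way to use the test is to generate all answer sets and discard the beaten ones.

Delgrande, Schaub, & Tompits (2003) proposed to avoid this waste by compilation. The preferences are translated into the program, and a standard solver then generates only preferred answer sets. They achieved this for strategies that can be checked on one answer set in isolation. They also observed that strategies which compare answer sets with each other, such as that of Rintanen (1998), have no polynomial translation into plain programs unless the polynomial hierarchy collapses. Later systems let the user supply any comparison test as a program, and they return to generating and discarding (Brewka, Delgrande, Romero, & Schaub 2015, 2023).

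We ask how many answer sets must be discarded in this general setting, and whether a single compiled program can do as well as a dedicated algorithm. As the target we allow a static ranking of rules, read lexicographically. A total ranking of this kind is an ordinary optimisation statement.

For illustration, consider the program
$$
x\leftarrow \mathit{not}\ y,\mathit{not}\ z\qquad
y\leftarrow \mathit{not}\ x,\mathit{not}\ z\qquad
z\leftarrow \mathit{not}\ x,\mathit{not}\ y .
$$
Call its answer sets $x$, $y$ and $z$, and suppose that the test orders them totally in an unknown way. A program with one copy of the test can offer the following alternatives, in decreasing order of priority:

1. Show that $y$ beats $x$, and return $y$.
2. Show that $z$ beats $x$, and return $z$.
3. Return $x$.

The first feasible alternative returns the best answer set for five of the six orders. If the compiler shuffles the three names, it succeeds with probability $5/6$ for every order. Five of the six permutations of three objects also have at most two cycles.

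We show that this coincidence is a general law. Let $p(N,b)$ be the probability that a random permutation of $N$ objects has at most $b+1$ cycles. For strict partial orders whose test is used as a black box, we prove the following.

- **Compilation.** A randomised polynomial-time translation with $b$ copies of the test selects an optimal answer set with probability at least $p(N,b)$, up to an exponentially small error. One further copy yields all optimal answer sets.
- **Optimality.** No translation guarantees more than $p(N,b)$, whatever its size and however much it knows about the underlying program. The same bound holds for every adaptive sequence of solver calls that discards at most $b$ answer sets.

In particular, the least possible expected number of discarded answer sets is $\frac12+\frac13+\dots+\frac1N$. The optimality statement is the main contribution. The translation encodes a classical randomised procedure.

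Section 2 fixes notation, and Section 3 defines black-box compilation and states the main theorem. Section 4 gives the translation and Section 5 the lower bound. Sections 6 and 7 discuss related work and the limits of the results. Proofs are collected in Appendix A.

## 2 Definitions and Notation

A *program* is a finite set of propositional normal rules and constraints under the answer set semantics (Gelfond & Lifschitz 1988). For consistent answer sets, classical negation can be removed in the usual way. A rule is *generating* for an answer set $Z$ if its body is true in $Z$.

An *ordered program* is a pair $(R,<)$, where $R$ is a program and $<$ is a strict partial order on some of its rules, called the *named* rules. Greater rules have higher priority. We write $\Gamma(Z)$ for the set of named rules that are generating for $Z$. Priorities are read lexicographically, following Rintanen (1998).

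**Definition 1.** An answer set $Z$ of $R$ is *preferred* if $<$ extends to a total order $\ll$ on the named rules with the following property. For every answer set $Z'$ with $\Gamma(Z')\ne\Gamma(Z)$, the $\ll$-greatest rule on which the two sets differ belongs to $\Gamma(Z)$.

The preferences to be compiled are given by programs, as in Brewka et al. (2015).

**Definition 2.** Let $\Pi$ be a program and $V$ a set of $n$ of its atoms. A *candidate* is a set $Z\cap V$, where $Z$ is an answer set of $\Pi$. We write $A$ for the set of candidates and $N$ for their number.

Let $Q$ be a program with atoms $v^-$ and $v^+$, for $v\in V$, that occur in no head. For $X,Y\subseteq V$ we write $X\lhd Y$, and say that $Y$ *beats* $X$, if
$$
Q\cup\{v^-\leftarrow\ \mid v\in X\}\cup\{v^+\leftarrow\ \mid v\in Y\}
$$
has an answer set. We call $Q$ a *preference program* if $\lhd$ is a strict partial order on $A$. A candidate is *optimal* if no candidate beats it.

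If $V$ contains all atoms of $\Pi$, the candidates are just the answer sets. We assume $N\ge1$ throughout.

Let $K_N$ be the number of cycles of a uniformly random permutation of $N$ objects, with $K_0=0$. The Stirling number $\left[{N\atop k}\right]$ counts the permutations with $k$ cycles, so
$$
p(N,b)=\Pr[K_N\le b+1]=\frac1{N!}\sum_{k\le b+1}\left[{N\atop k}\right].
$$
We use two standard facts (see Knuth 1997). First, $K_N$ is distributed as a sum of independent $0/1$ variables with means $1,\frac12,\dots,\frac1N$. Hence $\Pr[K_N\le c]$ is non-increasing in $N$, and
$$
\mathbb E\,\theta^{K_N}=\prod_{j=1}^N\Big(1+\frac{\theta-1}{j}\Big).\tag{1}
$$
Second, the cycle through a given object has uniformly distributed length. Hence
$$
\Pr[K_N\le c]=\frac1N\sum_{j=0}^{N-1}\Pr[K_j\le c-1]\qquad(N\ge1).\tag{2}
$$

## 3 From Preference Programs to Ordered Programs

A black-box compiler produces a program with places at which copies of $Q$ are plugged in. Each copy is controlled by a tag, much as rules are controlled by $\mathsf{ok}$-atoms in Delgrande et al. (2003).

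**Definition 3.** A *scheme with $b$ ports* is an ordered program $(R,<)$ whose language contains $V$ and the atoms $\mathsf{on}_i$, $v_i^-$, $v_i^+$ for $1\le i\le b$ and $v\in V$.

The program $R[Q]$ consists of $R$ and unnamed copies $Q_1,\dots,Q_b$ of $Q$. In $Q_i$, the atoms $v^-$ and $v^+$ become $v_i^-$ and $v_i^+$, all other atoms are replaced by fresh ones, and $\mathsf{on}_i$ is added to every body.

The *output* of an answer set $Z$ is $Z\cap V$. The scheme is *sound* for $Q$ if $R[Q]$ has an answer set and the output of every preferred answer set of $(R[Q],<)$ is an optimal candidate.

We say that an answer set $Z$ of $R$ *claims* $X\lhd Y$ if, for some $i$ with $\mathsf{on}_i\in Z$, we have $X=\{v\mid v_i^-\in Z\}$ and $Y=\{v\mid v_i^+\in Z\}$.

**Proposition 1.** The answer sets of $R[Q]$, restricted to the language of $R$, are exactly the answer sets of $R$ whose claims are all true.

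A *random scheme* is a probability distribution on schemes. It may depend on $\Pi$ in any way, and its schemes may have any size. The black-box restriction is that it does not depend on $Q$.

**Theorem 1.** Let $\Pi$ have $N$ candidates and let $b\ge0$. Then
$$
\max_{R}\ \min_{Q}\ \Pr[R\text{ is sound for }Q]\;=\;p(N,b),
$$
where $R$ ranges over random schemes with $b$ ports and $Q$ over preference programs. The value is unchanged if $Q$ is restricted to total orders.

Moreover, for every $0<\delta<1$, a totally ordered scheme with $b$ ports that guarantees probability $p(N,b)-\delta$ can be sampled in time polynomial in $b$, $\log(1/\delta)$ and the size of $\Pi$.

## 4 Compiling Random Improvement

*Random improvement* starts from a uniformly random candidate. As long as the current candidate is beaten, it moves to a uniformly random candidate that beats it.

The translation lays out this whole process in one program. It guesses a chain $X_0\lhd X_1\lhd\dots\lhd X_t$. The priorities first maximise a random score of $X_0$. They then ask for the chain to continue, then maximise a second random score of $X_1$, and so on. Maximising a random score has the effect of drawing a random candidate.

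### 4.1 Encoding

Fix an integer $\lambda\ge2$ and let $\ell=n+\lambda$. We identify the field $\mathrm{GF}(2^\ell)$ with the bit strings of length $\ell$, which we also read as binary numbers. Subsets of $V$ are embedded by padding their characteristic vectors. A *random score* is a uniformly random polynomial of degree less than $8\lambda$ over this field.

**Definition 4.** Let $h_0,\dots,h_b$ be independent random scores. For each atom $a$ of $\Pi$, let $a_0,\dots,a_b$ be fresh copies, and extend this notation to heads and bodies. The scheme $\mathcal E_{b,\lambda}(\Pi)$ contains the following rules, for $r\in\Pi$, $v\in V$ and $1\le j\le\ell$:
$$
\begin{array}{rrcll}
c(r,i):&\mathit{head}(r)_i&\leftarrow&\mathsf{on}_i,\ \mathit{body}(r)_i&(0\le i\le b)\\[1ex]
s_1:&\mathsf{on}_0&\leftarrow\\
s_2(i):&\mathsf{on}_i&\leftarrow&\mathsf{on}_{i-1},\ \mathit{not}\ \mathsf{off}_i&(1\le i\le b)\\
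s_3(i):&\mathsf{off}_i&\leftarrow&\mathit{not}\ \mathsf{on}_i&(1\le i\le b)\\
s_4:&\mathsf{off}_{b+1}&\leftarrow\\[1ex]
q_1(v,i):&v_i^-&\leftarrow&v_{i-1}&(1\le i\le b)\\
q_2(v,i):&v_i^+&\leftarrow&v_i&(1\le i\le b)\\
o(v,i):&v&\leftarrow&v_i,\ \mathsf{off}_{i+1}&(0\le i\le b)\\[1ex]
e(i,0):&\mathsf{used}_i&\leftarrow&\mathsf{on}_i&(0\le i\le b)\\
e(i,j):&\mathsf{high}_{i,j}&\leftarrow&\mathsf{on}_i,\ \mathsf{bit}_{i,j}&(0\le i\le b).
\end{array}
$$
It also contains acyclic rules that simulate a circuit for each $h_i$. These make $\mathsf{bit}_{i,j}$ true iff the $j$-th most significant bit of $h_i(\{v\in V\mid v_i\text{ is true}\})$ is $1$.

The named rules are the $e(i,j)$, ordered by
$$
e(0,0)>e(0,1)>\dots>e(0,\ell)>e(1,0)>\dots>e(b,\ell).
$$

The first group of rules provides $b+1$ copies of $\Pi$, and the second switches on an initial segment of them. The third connects consecutive copies to the ports and outputs the last active candidate. The fourth carries the priorities.

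The scheme is built in time polynomial in $b$, $\lambda$ and the size of $\Pi$. The compiler does not solve $\Pi$ and need not know $N$.

### 4.2 Formal Elaboration

**Proposition 2.** In each answer set of $\mathcal E_{b,\lambda}(\Pi)[Q]$, the active copies hold a chain of candidates $X_0\lhd\dots\lhd X_t$ with $t\le b$, and the output is $X_t$. Every such chain occurs. An answer set is preferred iff its chain lexicographically maximises
$$
\big(1,h_0(X_0),\ \dots,\ 1,h_t(X_t),\ 0,0,\ \dots,\ 0,0\big).
$$

**Theorem 2.** For every preference program $Q$, the scheme $\mathcal E_{b,\lambda}(\Pi)$ is sound for $Q$ with probability at least
$$
p(N,b)-3(b+1)2^{-\lambda}.
$$

Equation (1) gives $\mathbb E\,2^{K_N}=N+1$, so $1-p(N,b)\le(N+1)2^{-b-2}$. Taking $b=\lambda=2n$ therefore makes the error exponentially small in $n$, for all $\Pi$ and $Q$.

### 4.3 Variations

A partial order may have many optimal candidates. To obtain all of them, we add a *challenge* with one further port. It uses two more copies of $\Pi$. The first is always active and holds a candidate $X$ in atoms $v_*$. The second is guarded by a freely chosen atom $\mathsf{on}_*$ and holds a candidate $Y$. The new port claims $X\lhd Y$ when $\mathsf{on}_*$ is true. The named rules of the challenge are
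$$
\mathsf{in}_v\leftarrow v_*,\qquad \mathsf{out}_v\leftarrow\mathit{not}\ v_*\qquad(v\in V),\qquad\qquad\mathsf{hit}\leftarrow\mathsf{on}_* .
$$
They are pairwise incomparable and lie below every $e(i,j)$. Finally, we add $\mathsf{on}_*$ to the bodies of the rules $o(v,i)$, and we add the rules $v\leftarrow v_*,\mathit{not}\ \mathsf{on}_*$. Call the result $\mathcal F_{b,\lambda}(\Pi)$.

**Proposition 3.** For every choice of scores and every preference program $Q$, each optimal candidate is the output of a preferred answer set of $\mathcal F_{b,\lambda}(\Pi)[Q]$. If $\mathcal E_{b,\lambda}(\Pi)$ with the same scores is sound for $Q$, then the preferred answer sets have no other outputs.

The chain is needed only because the priorities are static. Delgrande et al. (2003) also allow *dynamic* priorities, which the program derives itself. Let us read these lexicographically too, judging each answer set by the order that it contains, in the manner of Brewka (1994).

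**Proposition 4.** With dynamic priorities, there is a deterministic scheme of polynomial size with one port whose preferred answer sets output exactly the optimal candidates, for every preference program $Q$.

Theorem 1 thus also gives the exact price of insisting on static priorities in this setting.

## 5 Dedicated Algorithms

One might hope to do better by calling a solver repeatedly and adapting each call to the earlier results. We now show that nothing is gained.

### 5.1 Methods

By Proposition 1, a call to an optimising solver presents a ranked list of alternatives, each with some claims. The solver returns the first alternative whose claims are true. This suggests the following abstraction.

**Definition 5.** A *method* on $A$ is a finite rooted tree whose leaves are labelled by candidates. The edges leaving each inner node are ordered, and each is labelled by a set of claims $X\lhd Y$ with $X,Y\in A$. The last edge at each node is labelled by the empty set.

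Given an order on $A$, the method starts at the root and always follows the first edge whose claims are all true. It outputs the label of the leaf that it reaches. It *discards* $X$ if some edge on its path carries a claim $X\lhd Y$. A *randomised method* is a probability distribution on methods.

The last edge represents an unsatisfiable call, which costs nothing. Calls may be arbitrarily large and arbitrarily many, and a candidate is charged only once, however often it is beaten. Ties between alternatives are resolved in a fixed way. A procedure that must work with every correct solver must in particular work with one that resolves ties in this way.

Random improvement is a randomised method. At the current candidate $X$, it lists the single claims $X\lhd Y$ in a uniformly random order. Schemes are a special case as well.

**Proposition 5.** For every scheme with $b$ ports there is a method with one inner node and at most $b$ claims on each edge that has the following property. If $\lhd$ relates only candidates and the scheme is sound for $Q$, then the method outputs an optimal candidate.

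### 5.2 The Lower Bound

**Theorem 3.** Let $|A|=N$, and let the preference be a uniformly random total order on $A$. For every randomised method and every $b\ge0$,
$$
\Pr[\text{the output is optimal and at most }b\text{ candidates are discarded}]\ \le\ p(N,b).
$$

Random improvement attains equality for all $b$ at once, by (2). It is therefore optimal in distribution, and not only in expectation.

The idea of the proof is as follows. Write a total order as a word, from worst to best. If the method succeeds on this word, cut the word after each discarded candidate. This gives at most $b+1$ pieces. The letters within a piece can be rearranged without falsifying any claim that the method relied on. Now replace each piece by a nested commutator of its letters, and multiply out.

For instance, the list in Section 1 succeeds on the word $yxz$ by its second alternative, and it discards $x$. The pieces are $yx$ and $z$, and we obtain
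$$
(yx-xy)\,z=yxz-xyz .
$$
The new word $xyz$ satisfies an earlier alternative. A triangular pattern of this kind shows that the polynomials of all successful words are linearly independent. But products of at most $b+1$ nested commutators span a space of dimension at most $N!\,p(N,b)$.

### 5.3 Consequences

The number of discarded candidates has a sharp threshold at $\ln N$. Asking only for one of the $k$ best candidates still requires about $\ln(N/k)$.

**Corollary 1.** Let $0<\varepsilon<1$ and $1\le k\le N$. In Items 1 and 2, let the preference be a uniformly random total order.

1. A randomised method that always outputs the optimum discards at least $\sum_{j=2}^N 1/j$ candidates in expectation.
2. If $b+1\le(1-\varepsilon)\ln(N/k)$, then the probability that a randomised method discards at most $b$ candidates and outputs one of the $k$ best is at most $(k/N)^{\varepsilon^2/2}$.
3. If $b\ge(1+\varepsilon)\ln N$, then $p(N,b)\ge1-N^{-\varepsilon^2/3}$.

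Randomness cannot be dispensed with.

**Theorem 4.** Given $M$ schemes with $b$ ports each, where $M(b+1)<N$, there is a preference program that defines a total order and for which none of them is sound. The least number of ports of a single scheme that is sound for all preference programs is $N-1$.

A black-box compiler therefore needs at least $\log_2(N/(b+1))$ random bits to guarantee any positive probability of success.

Finally, the lower bound does not depend on preference programs of exponential size.

**Theorem 5.** There is a polynomial $s$ with the following property. Suppose that all $2^n$ subsets of $V$ are candidates, where $n\ge1$, and let $b\le n$. For every random scheme with $b$ ports there is a preference program of size at most $s(n)$, defining a total order, for which the scheme is sound with probability at most $p(2^n,b)+2^{-n}$.

## 6 Other Approaches to Preference

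The strategies of Delgrande et al. (2003), Wang, Zhou, & Lin (2000), and Brewka & Eiter (1999) are compared by Schaub & Wang (2003). Each checks how a single answer set can be generated, so its translation contains no comparison between answer sets. These strategies may reject every answer set. A finite non-empty partial order always has an optimal element, and our schemes are required to retain one.

Preference programs and the algorithm that repeatedly asks for a better answer set are due to Brewka et al. (2015, 2023). Alviano, Romero, & Schaub (2018) reduce several particular preference relations to native optimisation statements by strengthening them. Their reductions use the structure of the relation. Theorem 1 describes what is possible without such knowledge. Gebser, Kaminski, & Schaub (2011) compile complex preferences into disjunctive programs. There the comparison is quantified universally by saturation, which lies outside Definition 3.

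The analysis of random improvement on a total order is the classical analysis of records, that is, of the updates made by the usual algorithm for finding a maximum (Knuth 1997, Section 1.2.10). In complexity theory, finding the extreme element of a total order given by a circuit is known as the linear ordering principle (Korten & Pitassi 2024). It is solvable in randomised polynomial time with an NP oracle, by their results and those of Cai (2007). Hirsch & Volkovich (2025) give a sharper upper bound by approximate counting. The feasibility of a randomised translation is in line with this work, which does not address the exact cost.

Counterexamples and oracle calls for an unknown order are also counted by Alon, Moran, & Moran (2026) and by Li (2026), for different tasks. We know of no earlier lower bound that matches the distribution of records.

Three tools in our proofs are borrowed. The scores are the approximately min-wise independent functions of Indyk (2001). The passage from oracle trees to decision lists is standard (see Göös, Kamath, Pitassi, & Watson 2019). The dimension count is the spanning half of the Poincaré–Birkhoff–Witt theorem for the free Lie algebra (see Reutenauer 1993). We prove the forms that we need. The new step is the assignment of independent products of commutators to the orders on which a method succeeds.

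## 7 Discussion

### 7.1 Further Issues and Refinements

The lower bound survives if a port may also assert that $Y$ does not beat $X$. For distinct candidates in a total order, this is simply the claim $Y\lhd X$. The bound therefore covers comparison programs whose result can be read in both directions.

Our bounds do not apply to compilers that inspect $Q$. For these, removing the randomness meets a different obstacle. Korten & Pitassi (2024) reduce range avoidance to the linear ordering principle in polynomial time. Korten (2021) shows that if range avoidance is in $\mathrm{FP}^{\mathrm{NP}}$, then some language in $\mathrm E^{\mathrm{NP}}$ requires circuits of size $2^{\Omega(n)}$. An NP oracle can find violations of the order axioms, and it suffices for computing a preferred answer set of an ordered program. Hence any deterministic polynomial-time compiler into static priorities that is sound for all total orders would prove this circuit lower bound.

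We have the exact optimum only for reaching the best candidate. We do not know whether random improvement also exactly maximises the probability of reaching one of the $k$ best. Corollary 1 gives only a bound for that problem.

### 7.2 Concluding Remarks

The case for compiling preferences has rested on two expectations: that it avoids generating unwanted answer sets, and that it makes dedicated algorithms unnecessary. For black-box partial orders and optimising solvers for normal programs, both can now be stated precisely. Some unwanted answer sets are unavoidable, and in the worst case their number is at best distributed as $K_N-1$. A single program with a static ranking of its rules meets this bound up to an exponentially small error. This measures discarded answer sets and copies of the comparison program. It makes no claim about the running time of the solver.

## Appendix A: Proofs

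### A.1 Proofs of Section 3

**Proof of Proposition 1.** No rule of any $Q_i$ has its head in the language of $R$. By the splitting theorem (Lifschitz & Turner 1994), the answer sets of $R[Q]$ are the unions of an answer set $Z$ of $R$ with an answer set of $\bigcup_iQ_i$, partially evaluated in $Z$.

The evaluated copies share no atoms. If $\mathsf{on}_i\notin Z$, the $i$-th copy is empty. Otherwise it is a renaming of $Q$ with its input atoms evaluated, and it has an answer set iff the $i$-th claim is true. ∎

**Proof of Theorem 1.** We use Theorems 2 and 3 and Proposition 5, whose proofs do not depend on this one.

Every total order on $A$ is defined by a program that lists its pairs and relates nothing else. By Proposition 5 and Theorem 3, a random scheme is sound with probability at most $p(N,b)$ on average over these programs. So the same bound holds for at least one of them.

For the converse, replace the scores in Definition 4 by independent, uniformly random injections, stored as tables. The proof of Theorem 2 then applies with $\eta=0$ and gives probability at least $p(N,b)$ for every $Q$.

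The last assertion is Theorem 2 with $\lambda=\lceil\log_2(3(b+1)/\delta)\rceil$. ∎

### A.2 Proofs of Section 4

**Proof of Proposition 2.** The answer sets of the rules $s_1,\dots,s_4$ correspond to the numbers $t\le b$, with $\mathsf{on}_i$ true for $i\le t$ and $\mathsf{off}_i$ true for $i>t$. By splitting, each copy $i\le t$ holds an arbitrary answer set of $\Pi$, and all atoms of the other copies are false. The remaining rules are acyclic definitions.

Port $i\le t$ claims $X_{i-1}\lhd X_i$. Among the output rules, only the $o(v,t)$ can apply. Proposition 1 now gives the assertions about chains and outputs. Listing the named rules in decreasing order and recording which are generating yields the displayed vector in binary. ∎

The next lemma is a one-sided form of the theorem of Indyk (2001).

**Lemma 1.** Let $U$ be a set of $m$ subsets of $V$, let $X\in U$, and let $h$ be a random score. Then
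$$
\Pr\big[h(X)>h(Y)\text{ for all }Y\in U\setminus\{X\}\big]\ \ge\ \frac{1-3\cdot2^{-\lambda}}{m}.
$$

*Proof.* Let $L=2^\ell$ and $d=8\lambda$. The values of $h$ are uniform and $d$-wise independent. Condition on $h(X)=L-t$, where $1\le t\le L$. The $m-1$ events $h(Y)\ge h(X)$ then have probability $\alpha=t/L$ each and are $(d-1)$-wise independent.

Since $d-1$ is odd, the Bonferroni inequalities show that none of these events occurs with probability at least
$$
\sum_{j=0}^{d-1}(-1)^j\binom{m-1}{j}\alpha^j\ \ge\ (1-\alpha)^{m-1}-\binom{m-1}{d}\alpha^d .
$$
The displayed inequality is the Bonferroni inequality of order $d$ for fully independent events. If $\alpha\le\lambda/m$, the subtracted term is at most $(e\lambda/d)^d\le e^{-8\lambda}$.

Put $\beta=\min(1,\lambda/m)$ and sum over $1\le t\le\beta L$. Since $(1-\alpha)^{m-1}$ is non-increasing in $\alpha$, the required probability is at least
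$$
\int_0^\beta(1-\alpha)^{m-1}\,d\alpha-\frac1L-\frac\lambda m e^{-8\lambda}
\ \ge\ \frac1m\Big(1-e^{-\lambda}-\frac mL-\lambda e^{-8\lambda}\Big).
$$
Each of the three terms subtracted in the parentheses is at most $2^{-\lambda}$, as $m\le2^n$. ∎

**Proof of Theorem 2.** Let $\eta=3\cdot2^{-\lambda}$, and write $\mathrm{Up}(X)$ for the set of candidates that beat $X$. Call $U\subseteq A$ *closed* if $\mathrm{Up}(X)\subseteq U$ for all $X\in U$. The set $A$ is closed, and by transitivity so is every $\mathrm{Up}(X)$.

Consider the following process on a closed set $U$. While $U$ is non-empty, take a fresh random score. If its maximum on $U$ is attained more than once, abort. Otherwise pick the maximiser $X$ and replace $U$ by $\mathrm{Up}(X)$. Let $f(U,c)$ be the probability of reaching the empty set within $c$ picks. We show by induction on $c$ that
$$
f(U,c)\ \ge\ (1-\eta)^c\,\Pr[K_{|U|}\le c].
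$$

This is clear if $U=\emptyset$ or $c=0$. Otherwise let $m=|U|$, and list $U$ as $Y_0,\dots,Y_{m-1}$ so that each candidate comes after all those that beat it. Then $|\mathrm{Up}(Y_j)|\le j$. By Lemma 1, the induction hypothesis, monotonicity and (2),
$$
f(U,c)\ \ge\ \sum_{j=0}^{m-1}\frac{1-\eta}{m}\,(1-\eta)^{c-1}\Pr[K_j\le c-1]\ =\ (1-\eta)^c\Pr[K_m\le c].
$$

Now run the process on $A$ with the scores $h_0,\dots,h_b$. Suppose that it reaches the empty set with the picks $X_0,\dots,X_t$. Then this chain is the unique maximiser in Proposition 2, and $X_t$ is optimal, so the scheme is sound. This happens with probability at least
$$
(1-\eta)^{b+1}p(N,b)\ \ge\ p(N,b)-(b+1)\eta .\qquad∎
$$

**Proof of Proposition 3.** The chain and the challenge interact only in the output rules, so their states are chosen independently. Hence an answer set is preferred iff both of its parts are.

The named rules of the challenge are pairwise incomparable. A state of the challenge is therefore preferred iff its set of generating named rules is maximal under inclusion. Indeed, a proper superset wins under every total extension, and a maximal set wins when its own rules are ranked first.

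States with different candidates $X$ have incomparable sets, because of the rules for $\mathsf{in}_v$ and $\mathsf{out}_v$. If $X$ is optimal, then $\mathsf{on}_*$ must be false. This state is maximal and outputs $X$. If $X$ is beaten, the maximal states for $X$ have $\mathsf{on}_*$ true and output the end of the chain. That candidate is optimal whenever $\mathcal E_{b,\lambda}(\Pi)$ is sound. ∎

**Proof of Proposition 4.** Use the challenge alone, let it always output $X$, and add the named rule $\mathsf{miss}\leftarrow\mathit{not}\ \mathsf{on}_*$. Facts rank the rules for $\mathsf{in}_v$ and $\mathsf{out}_v$ above those for $\mathsf{hit}$ and $\mathsf{miss}$. Two further rules rank $\mathsf{miss}$ above $\mathsf{hit}$ if $\mathsf{on}_*$ is true, and $\mathsf{hit}$ above $\mathsf{miss}$ otherwise. There are three cases for an answer set.

- If $\mathsf{on}_*$ is true, it loses, under its own order, to an answer set with the same $X$ and $\mathsf{on}_*$ false.
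- If $\mathsf{on}_*$ is false and $X$ is beaten, it loses to an answer set with the same $X$ and $\mathsf{on}_*$ true.
- If $\mathsf{on}_*$ is false and $X$ is optimal, rank its own generating rules for $\mathsf{in}_v$ and $\mathsf{out}_v$ first. Rivals with a different $X$ then lose, and rivals with the same $X$ have the same generating named rules.

So exactly the answer sets of the third kind are preferred. ∎

### A.3 Proofs of Section 5

**Proof of Proposition 5.** Fix a total extension $\ll$ of $<$. List the answer sets of $R$ in decreasing lexicographic order under $\ll$, breaking ties arbitrarily. Delete those with a claim that involves a non-candidate.

Each remaining answer set gives an edge labelled by its claims. The edge leads to a leaf labelled by its output, or by an arbitrary candidate if the output is not a candidate. Add a last edge with no claims and an arbitrary leaf.

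Suppose that the scheme is sound for $Q$. By Proposition 1, some listed answer set has only true claims. The first such answer set extends to a preferred answer set of $R[Q]$, because all named rules belong to $R$. Its output is therefore optimal. ∎

For Theorem 3 we need three lemmas.

**Lemma 2.** For every method there is a method with one inner node that has, on every order, the same output and the same discarded candidates.

*Proof.* List the leaves from left to right. Give each leaf the union of the claims on its path. The last leaf then has no claims. The claims of the leaf that is actually reached are true. The path to any earlier leaf branches off along an edge that the method passed over, so it carries a false claim. Hence the leaf reached is the first one whose claims are all true. ∎

We now treat the candidates as non-commuting letters and work with polynomials in them over $\mathbb Q$. An *arrangement* of $B\subseteq A$ is a word that contains each letter of $B$ exactly once and no other letter. Put $[f,g]=fg-gf$. For a non-empty word with distinct letters, define its *bracket* by
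$$
\langle a\rangle=a,\qquad\langle au\rangle=[a,\langle u\rangle].
$$

**Lemma 3.** The bracket $\langle u\rangle$ is a linear combination of rearrangements of $u$. The word $u$ has coefficient $1$ in it, and no other word that occurs in it ends in the last letter of $u$.

*Proof.* Use induction on the length, with $\langle au\rangle=a\langle u\rangle-\langle u\rangle a$. All words in the second summand end in $a$, which is not the last letter of $u$. ∎

Let $F_k$ be the span of all products $\langle u_1\rangle\cdots\langle u_j\rangle$ such that $j\le k$ and $u_1\cdots u_j$ is an arrangement of $A$. In particular $F_0=0$.

**Lemma 4.** $\dim F_k\le\sum_{j\le k}\left[{N\atop j}\right]$.

*Proof.* For non-empty $B\subseteq A$, let $\mathrm{Lie}(B)$ be the span of the brackets of the arrangements of $B$. The Jacobi identity
$$
[[a,f],g]=[a,[f,g]]-[f,[a,g]]
$$
gives the following by induction on $|B|$.

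> $(*)$ If $f\in\mathrm{Lie}(B)$, then for every $g$ the polynomial $[f,g]$ is a linear combination of terms $[a_1,[a_2,\dots,[a_m,g]\dots]]$, where $a_1\cdots a_m$ is an arrangement of $B$.

We draw two conclusions from $(*)$.

First, $[\mathrm{Lie}(B),\mathrm{Lie}(B')]\subseteq\mathrm{Lie}(B\cup B')$ for disjoint $B$ and $B'$.

Second, fix $a\in B$. Then $\mathrm{Lie}(B)$ is spanned by the brackets of the arrangements that end in $a$. To see this, consider an arrangement $u'au''$ with $u''$ non-empty. By $(*)$, the polynomial $\langle au''\rangle=-[\langle u''\rangle,a]$ is a combination of brackets of words ending in $a$. Bracketing with the letters of $u'$ on the left preserves this property. Hence $\dim\mathrm{Lie}(B)\le(|B|-1)!$.

By the first conclusion, exchanging two adjacent factors in a product of $k$ brackets changes the product by an element of $F_{k-1}$. Modulo $F_{k-1}$, we may therefore fix one order of the blocks for each partition of $A$ into $k$ blocks. This gives
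$$
\dim F_k-\dim F_{k-1}\ \le\sum_{\{B_1,\dots,B_k\}}\ \prod_{i=1}^k(|B_i|-1)!\ =\ \left[{N\atop k}\right].
$$
The equality holds because a permutation with $k$ cycles is a partition into $k$ blocks together with a cyclic order on each block. ∎

**Proof of Theorem 3.** By averaging, it suffices to consider a deterministic method. By Lemma 2, we may take it to be a list $(C_1,o_1),\dots,(C_m,o_m)$ of sets of claims and outputs, with $C_m=\emptyset$. Put
$$
D_i=\{X\mid C_i\text{ contains a claim }X\lhd Y\},\qquad M_i=D_i\cup\{o_i\}.
$$

Identify each total order with the arrangement of $A$ that lists the candidates from worst to best. For an arrangement $w$, let $i(w)$ be the least $i$ such that all claims in $C_i$ are true in $w$. Let $\sigma(w)$ be the sum of the positions in $w$ of the letters of $M_{i(w)}$. The *key* of $w$ is the pair $(i(w),\sigma(w))$, and keys are compared lexicographically.

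Call $w$ *good* if it ends in $o_{i(w)}$ and $|D_{i(w)}|\le b$. We must show that there are at most $N!\,p(N,b)$ good arrangements.

Let $w$ be good and let $i=i(w)$. Cut $w$ after each letter of $M_i$. The last letter of $w$ is in $M_i$, so we obtain $w=u_1\cdots u_k$ with $k=|M_i|\le b+1$. Each piece contains exactly one letter of $M_i$, namely its last letter. Define
$$
P_w=\langle u_1\rangle\cdots\langle u_k\rangle\ \in\ F_{b+1}.
$$
By Lemma 3, the word $w$ has coefficient $1$ in $P_w$.

*Claim. Every other word that occurs in $P_w$ has a smaller key than $w$.*

Such a word has the form $w'=u'_1\cdots u'_k$, where $u'_j$ occurs in $\langle u_j\rangle$. Consider a claim $X\lhd Y$ in $C_i$. In $w$, the letter $X$ precedes $Y$. Since $X\in D_i$, it is the last letter of its piece, so $Y$ lies in a later piece. Thus $X$ also precedes $Y$ in $w'$. All claims in $C_i$ are therefore true in $w'$, and $i(w')\le i$.

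If $i(w')<i$, we are done. Suppose that $i(w')=i$. In passing from $w$ to $w'$, no letter of $M_i$ moves to the right, because each was last in its piece. Since $w'\ne w$, we have $u'_j\ne u_j$ for some $j$. By Lemma 3, the last letter of this $u_j$ moves strictly to the left. Hence $\sigma(w')<\sigma(w)$, which proves the claim.

Now suppose that $\sum_w\gamma_wP_w=0$, where $w$ ranges over the good arrangements and not all $\gamma_w$ vanish. Choose $w$ with the greatest key among those with $\gamma_w\ne0$. By the claim, the word $w$ occurs in no other $P_{w''}$ with $\gamma_{w''}\ne0$. Its coefficient in the sum is thus $\gamma_w\neq0$, a contradiction.

So the polynomials $P_w$ are linearly independent. By Lemma 4, the number of good arrangements is at most
$$
\dim F_{b+1}\ \le\ \sum_{k\le b+1}\left[{N\atop k}\right]\ =\ N!\,p(N,b).\qquad∎
$$

**Proof of Corollary 1.**

*Item 1.* Let $D$ be the number of discarded candidates. Theorem 3 says that $D+1$ stochastically dominates $K_N$. The mean of $K_N$ is $\sum_{j=1}^N1/j$.

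*Item 2.* Let $q$ be the probability in question. Extend the method by running random improvement from its output. The extended method always finds the optimum. Let $D$ be the number of candidates that it discards.

If exactly $r$ candidates beat the original output, then by (2) the number of further moves is distributed as $K_r$. Each move discards at most one new candidate. For $\theta=1-\varepsilon$, stochastic dominance therefore gives
$$
q\,\theta^{\,b+1}\,\mathbb E\,\theta^{K_{k-1}}\ \le\ \mathbb E\,\theta^{D+1}\ \le\ \mathbb E\,\theta^{K_N}.
$$
By (1),
$$
q\ \le\ (1-\varepsilon)^{-(b+1)}\prod_{j=k}^N\Big(1-\frac\varepsilon j\Big)\ \le\ (k/N)^{\varepsilon+(1-\varepsilon)\ln(1-\varepsilon)}\ \le\ (k/N)^{\varepsilon^2/2}.
$$

*Item 3.* For $\theta=1+\varepsilon$, equation (1) gives $\mathbb E\,\theta^{K_N-1}\le N^\varepsilon$. By Markov's inequality,
$$
1-p(N,b)\ \le\ N^{\varepsilon-(1+\varepsilon)\ln(1+\varepsilon)}\ \le\ N^{-\varepsilon^2/3}.\qquad∎
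$$

**Proof of Theorem 4.** Turn the schemes into lists by Proposition 5. Start with an empty set $C$ of claims. For each list in turn, choose the first entry whose claims form an acyclic relation together with $C$, and add these claims to $C$. Such an entry exists, because the last entry has no claims.

At most $M(b+1)<N$ candidates are discarded or output by the chosen entries. Let $X$ be any other candidate. No claim in $C$ says that $X$ is beaten, so $C$ extends to a total order with $X$ on top.

In this order the claims of every chosen entry are true. Every earlier entry has a false claim, since its claims form a cycle with a subset of $C$. So each list selects its chosen entry, and none outputs $X$. By Proposition 5, none of the schemes is sound for the program that lists this order.

Taking $M=1$ shows that $N-1$ ports are necessary. For sufficiency, use Definition 4 with $b=N-1$ and each $h_i$ the identity. The maximising chain cannot be extended, either because it stops early or because it contains all $N$ candidates. It therefore ends in an optimal candidate. ∎

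**Proof of Theorem 5.** We use the theorem of Braverman (2010): for each depth $d$ there is a constant $\kappa$ such that a circuit of depth $d$ and size $S$, with unbounded fan-in, has the same acceptance probability up to $\gamma$ on uniform input bits and on $O(\log(S/\gamma))^\kappa$-wise independent uniform bits.

For a table $g:A\to\{0,1\}^{4n}$, order the candidates lexicographically by the pairs $(g(X),X)$. Fix a scheme and take its list from Proposition 5. An entry that repeats the claims of an earlier one is never selected and can be deleted. At most $(N^2+1)^b=2^{O(n^2)}$ entries remain.

Each claim depends on at most $8n$ bits of $g$. So both the claim and its negation have circuits of depth two and size $2^{O(n)}$. The list outputs the optimum iff, for some entry,

- all its claims are true,
- every earlier entry has a false claim, and
- its output beats every other candidate.

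This event is thus computed from the bits of $g$ by a circuit of constant depth and size $2^{O(n^2)}$.

A uniformly random $g$ is injective except with probability at most $2^{-2n-1}$. Conditional on injectivity, it induces a uniformly random order. By Theorem 3, the circuit accepts with probability at most $p(2^n,b)+2^{-2n-1}$.

Now let $g$ be a random polynomial of degree less than $t$ over $\mathrm{GF}(2^{4n})$. The bits of its table are $t$-wise independent. By Braverman's theorem, some $t$ polynomial in $n$, and independent of the scheme, changes the acceptance probability by at most $2^{-n-1}$.

Averaging over the random scheme, we find one polynomial $g$ for which the scheme is sound with probability at most $p(2^n,b)+2^{-n}$. Its order is defined by a program of size polynomial in $n$. This program consists of acyclic rules that evaluate $g$ and compare the two pairs, together with one constraint. ∎

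## References

Alon, N., Moran, S., & Moran, S. (2026). Sorting from counterexamples. arXiv:2608.21579.

Alviano, M., Romero, J., & Schaub, T. (2018). Preference relations by approximation. *Proceedings of KR 2018*.

Braverman, M. (2010). Polylogarithmic independence fools AC⁰ circuits. *Journal of the ACM*, 57(5).

Brewka, G. (1994). Reasoning about priorities in default logic. *Proceedings of AAAI 1994*.

Brewka, G., Delgrande, J., Romero, J., & Schaub, T. (2015). asprin: Customizing answer set preferences without a headache. *Proceedings of AAAI 2015*.

Brewka, G., Delgrande, J., Romero, J., & Schaub, T. (2023). A general framework for preferences in answer set programming. *Artificial Intelligence*, 325.

Brewka, G., & Eiter, T. (1999). Preferred answer sets for extended logic programs. *Artificial Intelligence*, 109, 297–356.

Cai, J.-Y. (2007). $\mathrm S_2^p\subseteq\mathrm{ZPP}^{\mathrm{NP}}$. *Journal of Computer and System Sciences*, 73(1).

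Delgrande, J., Schaub, T., & Tompits, H. (2003). A framework for compiling preferences in logic programs. *Theory and Practice of Logic Programming*, 3(2). arXiv:cs/0203005.

Gebser, M., Kaminski, R., & Schaub, T. (2011). Complex optimization in answer set programming. *Theory and Practice of Logic Programming*, 11(4–5).

Gelfond, M., & Lifschitz, V. (1988). The stable model semantics for logic programming. *Proceedings of ICLP 1988*, 1070–1080.

Göös, M., Kamath, P., Pitassi, T., & Watson, T. (2019). Query-to-communication lifting for $\mathrm P^{\mathrm{NP}}$. *Computational Complexity*, 28.

Hirsch, E. A., & Volkovich, I. (2025). Upper and lower bounds for the linear ordering principle. arXiv:2503.19188.

Indyk, P. (2001). A small approximately min-wise independent family of hash functions. *Journal of Algorithms*, 38(1).

Knuth, D. E. (1997). *The Art of Computer Programming, Volume 1* (3rd ed.). Addison-Wesley.

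Korten, O. (2021). The hardest explicit construction. *Proceedings of FOCS 2021*.

Korten, O., & Pitassi, T. (2024). Strong vs. weak range avoidance and the linear ordering principle. *Proceedings of FOCS 2024*.

Li, X. (2026). An exponential deterministic–randomized gap in ERM-oracle complexity for thresholds on an unknown order. arXiv:2609.10196.

Lifschitz, V., & Turner, H. (1994). Splitting a logic program. *Proceedings of ICLP 1994*.

Reutenauer, C. (1993). *Free Lie Algebras*. Oxford University Press.

Rintanen, J. (1998). Lexicographic priorities in default logic. *Artificial Intelligence*, 106, 221–265.

Schaub, T., & Wang, K. (2003). A semantic framework for preference handling in answer set programming. *Theory and Practice of Logic Programming*, 3(4–5). arXiv:cs/0301023.

Wang, K., Zhou, L., & Lin, F. (2000). Alternating fixpoint theory for logic programs with priority. *Proceedings of CL 2000*, 164–178.
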